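# The Minimax Regret of Group-Robust Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment rule learned from $k$ subpopulations is often deployed where they appear in different proportions. *Group-robust policy learning* guards against this by maximizing the worst advantage over a CVaR, $\chi^2$ or KL ball of group weights. For $n$ observations and $2^d$ policies, Mandal (2026) bounds the regret of the plug-in rule by $O(\sqrt{k(d+\log k)/n})$ and asks whether the factor $\sqrt{k\log k}$ can be improved. We determine the minimax regret for groups of equal size, up to constants, jointly in $n$, $k$, $d$ and any radius bounded away from zero. For fixed $d$, a fixed radius and $n\ge k\log k$, it is $\sqrt{k/(n\log k)}$, a rate that the plug-in rule does not attain. As the ball grows, this term grows linearly in its KL radius, for all three families. The families differ only in the cost of the policy class: $k$ and $d$ add for CVaR and $\chi^2$, but multiply for KL. Our upper bound holds for every permutation-invariant ambiguity set and keeps the doubly robust nuisance term. Our lower bounds hold already in randomized trials.

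## 1 Introduction

Data for choosing a treatment policy often come from many hospitals, schools or counties, each contributing a modest sample. If the target population has the same composition as the sample, this structure can be ignored. Empirical welfare maximization over a class of complexity $d$ then has regret of order $\sqrt{d/n}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

If the composition may change, it is natural to maximize the worst advantage over a ball of group weights. Mandal (2026, Theorem 2) analyzes the rule that plugs in doubly robust estimates of the $k$ group advantages. The statistical error in that theorem is $e_f\sqrt{k(d+\log k)/n}$, where $d$ denotes the log-size of the policy class or of a cover of it, and $e_f$ depends on the ball. The paper leaves open whether the dependence on $k$ can be improved.

Estimating a single group advantage costs $\sqrt{k/n}$, so one might expect the answer to be $\sqrt k$. However, the robust objective depends only on the unordered collection of group advantages, which can be learned more accurately than its members.

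**Our Contributions**: We index each ball by a radius $H$. It equals $\log(1/\alpha)$ for CVaR at level $\alpha$, $\log(1+2\rho)$ for the $\chi^2$ ball of radius $\rho$, and $\rho$ for the KL ball. The table shows our result for equal groups when $d\le\sqrt k$ and $n\ge k(d+\log k)$. Theorem 2 covers all $n$, $k$ and $d$.

| Ball | Upper bound of Mandal (2026) | Minimax regret |
|---|---|---|
| CVaR | $e^{H}\sqrt{k(d+\log k)/n}$ | $\sqrt{e^Hd/n}+H\sqrt{k/(n\log k)}$ |
| $\chi^2$ | $e^{H/2}\sqrt{k(d+\log k)/n}$ | $\sqrt{e^Hd/n}+H\sqrt{k/(n\log k)}$ |
| KL | $e^{H}\sqrt{k(d+\log k)/n}$ | $\frac{H}{\log k}\sqrt{k(d+\log k)/n}$ |

- We give a bias-corrected algorithm for every permutation-invariant ambiguity set (Theorem 1). The scores may have arbitrary bounded distributions that differ across groups.
- We show that the plug-in rule can have regret of order $\sqrt{k/n}$ with two policies and exact nuisances (Proposition 1). No sharper analysis of that rule can therefore reach the minimax rate.
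- We prove matching lower bounds for the three balls (Theorem 2). One consequence is that, with two policies and large $k$, protecting the average of the worst $k^{0.99}$ groups is as hard as protecting the single worst group, up to a constant.

**Related Work**

**Robust policy learning.** Si et al. (2020), Kallus et al. (2022) and Wang et al. (2025) obtain $n^{-1/2}$ rates when the adversary reweights individual outcomes. In the group formulation the adversary reweights $k$ unknown means. This is what produces the term in $k$.

**Group robustness.** Worst-group training is studied by Sagawa et al. (2020). If the learner chooses adaptively which group to sample, it needs $(d+k)/\varepsilon^2$ samples up to logarithms (Haghtalab et al., 2022; Zhang et al., 2024). Soma et al. (2022) allow constraints on the weights in that model. With a fixed dataset, the worst-group objective is known to need $\Omega(dk/\varepsilon^2)$ samples (see Awasthi et al., 2023). This is the endpoint $H=\log k$ of our result.

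**Nonsmooth functionals.** Gaining a logarithm by smooth approximation, and proving optimality by moment matching, goes back to Lepski et al. (1999) and Cai and Low (2011). The closest results are those of Tian et al. (2017) and Vinayak et al. (2019) on $k$ coins tossed $m$ times each. They estimate the law of the biases in Wasserstein distance at the optimal rates $1/m$ for $m\lesssim\log k$ and $1/\sqrt{m\log k}$ for $\log k\lesssim m\lesssim k^{2/9-\epsilon}$. The shape of our rate at constant $d$ and $H$ is thus theirs. A Wasserstein bound, however, controls CVaR only with a factor $e^H$, does not give these rates for $\chi^2$ or KL, and is not uniform over policies.

**Extreme means and bias correction.** Carpentier et al. (2021) estimate the smallest of $k$ Gaussian means when a fraction $q\le1/2$ of them attain it. Their rate is $\log^2(1/q)/\log^{3/2}k$, and it becomes $\log(1/q)/\sqrt{\log k}$ if the other observations are only assumed stochastically larger. Our priors for KL are one-sided like theirs. For CVaR and $\chi^2$ we also remove low frequencies, as in lower bounds for deconvolution (Fan, 1991). Gordy and Juneja (2010) use a jackknife to reduce a related bias in nested simulation.

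## 2 Setting

There are $k\ge2$ independent groups. Group $g$ supplies $m$ i.i.d. triples $(X_{gi},W_{gi},Y_{gi})$ of covariate, binary treatment and outcome, and $n=km$. Let $\tau_g(x)$ be its conditional average treatment effect. The advantage of a policy $\pi:\mathcal X\to[0,1]$ in group $g$ is
$$A_g(\pi)=\mathbb E_g[(2\pi(X)-1)\tau_g(X)].$$
Given a set $\mathcal P$ of probability vectors on $[k]$ and a policy class $\Pi$, define
$$\Phi(a)=\min_{p\in\mathcal P}\langle p,a\rangle,\qquad \mathrm{Reg}(\pi)=\max_{\pi'\in\Pi}\Phi(A(\pi'))-\Phi(A(\pi)).$$

Write $\mathrm{KL}(p)=\sum_gp_g\log(kp_g)$. The three balls around the uniform weights are
$$\mathcal P_{\rm CVaR}=\{p:k\|p\|_\infty\le e^H\},\quad \mathcal P_{\chi^2}=\{p:k\|p\|_2^2\le e^H\},\quad \mathcal P_{\rm KL}=\{p:\mathrm{KL}(p)\le H\}.$$
They satisfy $\mathcal P_{\rm CVaR}\subseteq\mathcal P_{\chi^2}\subseteq\mathcal P_{\rm KL}$, and each is the whole simplex at $H=\log k$. Throughout, $d\ge1$ is an integer with $|\Pi|\le2^d$, and
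$$\Lambda=\min\{m,\ H+\log(e+k/d)\}.$$

Our algorithm has three ingredients.

**Levels.** Let $Q_s(a)$ be the average of the $s$ smallest entries of $a$. For a permutation-invariant $\mathcal P$, let $\mathcal P^\downarrow$ be its nonincreasing elements. For $p\in\mathcal P^\downarrow$, the numbers $\lambda_s(p)=s(p_s-p_{s+1})$, with $p_{k+1}=0$, are nonnegative and sum to one. By rearrangement,
$$\Phi(a)=\min_{p\in\mathcal P^\downarrow}\sum_{s=1}^k\lambda_s(p)Q_s(a),\qquad Q_s(a)=\max_{\eta\in\mathbb R}\Big\{\eta-\frac1s\sum_g(\eta-a_g)_+\Big\}.\tag{1}$$
These are the finite forms of the representations of Kusuoka (2001) and Rockafellar and Uryasev (2000). We write $\ell_s=\log(ek/s)$.

**Smoothing.** Let $T=\sqrt{m\Lambda}/30$ and $N_s=\lceil\ell_s\rceil+1$. Let $\zeta_s$ have the Jackson-type density $\varphi_s(x)\propto\mathrm{sinc}^{2N_s}(Tx/(2N_s))$, where $\mathrm{sinc}(x)=\sin(x)/x$. Its Fourier transform vanishes outside $[-T,T]$. We replace the hinge in (1) by
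$$\psi_{s,\eta}(x)=\mathbb E(\eta-x-\zeta_s)_+.$$

**Correction.** Given $Z_{g1},\dots,Z_{gm}$ with average $\bar Z_g$, we estimate a smooth function $\psi$ of their expectation by
$$U_g[\psi]=\sum_{j=0}^m\frac{\psi^{(j)}(\bar Z_g)}{j!}\,u_{gj},\qquad u_{gj}=\binom mj^{-1}\sum_{I\subseteq[m],\,|I|=j}\ \prod_{i\in I}(Z_{gi}-\bar Z_g).$$
Here $u_{g0}=1$ and $u_{g1}=0$, so this is the plug-in estimate plus higher-order corrections.

> **Algorithm 1: Bias-Corrected Group-Robust Policy Learning**
>
> **Input**: scores $\widehat\Gamma_{gi}$ with $|\widehat\Gamma_{gi}|\le B$, the class $\Pi$, the set $\mathcal P$, and $H,d$.
>
> 1. Call a level $s\in[k]$ *corrected* if $\ell_s\le\Lambda/8$ and $H\le\log(e+k/d)$.
> 2. For each $\pi\in\Pi$, set $Z_{gi}=(2\pi(X_{gi})-1)\widehat\Gamma_{gi}/B$.
> 3. At corrected levels, set $\widehat Q_s(\pi)=\sup_{\eta\in\mathbb R}\{\eta-\frac1s\sum_gU_g[\psi_{s,\eta}]\}$. At the others, set $\widehat Q_s(\pi)=Q_s(\bar Z)$.
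> 4. Return a maximizer $\hat\pi$ of $\widehat\Phi(\pi)=\min_{p\in\mathcal P^\downarrow}\sum_s\lambda_s(p)\widehat Q_s(\pi)$.

With no corrected levels, this is the plug-in rule.

## 3 Analysis

We begin with the usual conditions for observational data.

**Assumption 1 (Outcomes and overlap).** Outcomes lie in $[-1/2,1/2]$. In each group, treatment is unconfounded given $X$, and the propensity $e_g(x)$ lies in $[\kappa,1-\kappa]$.

**Assumption 2 (Nuisances).** The estimates $\hat e_g\in[\kappa,1-\kappa]$ of $e_g$ and $\hat y_{gw}\in[-1/2,1/2]$ of $y_{gw}(x)=\mathbb E_g[Y(w)\mid X=x]$ are built from independent data, on which we condition.

We use the doubly robust score
$$\widehat\Gamma=\hat y_{g1}(X)-\hat y_{g0}(X)+\frac{W-\hat e_g(X)}{\hat e_g(X)(1-\hat e_g(X))}\big(Y-\hat y_{gW}(X)\big),$$
which is bounded by $B=1+1/\kappa$. Its conditional bias given $X$ is
$$(\hat e_g-e_g)\Big\{\frac{\hat y_{g1}-y_{g1}}{\hat e_g}+\frac{\hat y_{g0}-y_{g0}}{1-\hat e_g}\Big\}.$$
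Hence, for every policy and with $L^2$ norms taken in group $g$,
$$\big|\mathbb E_g[(2\pi(X)-1)\widehat\Gamma]-A_g(\pi)\big|\le\beta_g:=\frac1\kappa\|\hat e_g-e_g\|\sum_{w=0,1}\|\hat y_{gw}-y_{gw}\|.\tag{2}$$

**Assumption 3 (Ambiguity set).** $\mathcal P$ is nonempty, closed and permutation-invariant, and $\mathrm{KL}(p)\le H$ for all $p\in\mathcal P$.

The cost of searching over $\Pi$ is measured by
$$\omega=\max\big\{\langle p,z\rangle:\ p\in\mathcal P,\ z\in[0,1]^k,\ \|z\|_2\le\sqrt{d/m}\big\}.$$

**Theorem 1.** *Under Assumptions 1–3, there is a universal constant $C$ such that Algorithm 1 satisfies*
$$\mathrm{Reg}(\hat\pi)\le2\max_{p\in\mathcal P}\sum_gp_g\beta_g+\frac C\kappa\Big(\omega+\frac{1+H}{\sqrt{m\Lambda}}\Big),$$
*both in expectation and with probability at least $1-e^{-d}$.*

The first term is the product of nuisance errors. The second is at most $\sqrt{e^Hd/n}$ for CVaR and $\chi^2$. The third is the price of the groups. For confidence $1-\delta$, increase $d$ by $\lceil\log(1/\delta)\rceil$. For an infinite class, run the algorithm on a $1/n$-cover in the supremum norm, at an extra regret of $2/n$. This includes the Lipschitz classes of Mandal (2026).

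**Proof sketch**: At level $s$, errors in the hinge are multiplied by $k/s$. The smoothed hinge must therefore be accurate to a factor $e^{-\ell_s}$ away from its kink, and with bandwidth $T$ this takes a window of width $O(\ell_s/T)$. The correction removes almost all remaining bias. It inflates the noise by $e^{O(T^2/m)}$, which averaging over groups absorbs. Finally, the average of $\ell_s$ under $\lambda(p)$ is at most $3+2H$. Appendix A gives the proof.

Some change to the plug-in rule is necessary, as the next result shows. Its proof is in Appendix C.

**Proposition 1.** *Let $k\ge200$ be divisible by $4$, and let $H\ge\log4$. For each of the three balls, there is a randomized trial with two policies in which the plug-in rule, given the exact nuisances, has expected regret at least $\frac1{50}\sqrt{k/n}$.*

## 4 Matching Lower Bounds

For $f\in\{\mathrm{CVaR},\chi^2,\mathrm{KL}\}$, define the minimax regret over $\mathcal P_f$ by
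$$\mathfrak R_f=\sup_{|\Pi|\le2^d}\ \inf_{\hat\pi}\ \sup_P\ \mathbb E_P\,\mathrm{Reg}(\hat\pi).$$
Here $\mathcal X$ is countably infinite, $\hat\pi$ is any possibly randomized rule with values in $\Pi$, and $P$ ranges over trials with propensity $1/2$ and outcomes in $[-1/2,1/2]$. Let
$$\mathcal E_{\rm CVaR}=\mathcal E_{\chi^2}=\sqrt{\frac{e^Hd}n},\qquad \mathcal E_{\rm KL}=\frac{H\min\{1,\sqrt{d/m}\}}{\log(e+\min\{k,n/d\})}.$$

**Theorem 2.** *Fix $h>0$. For all $k\ge2$, $m\ge1$, $d\ge1$ and $H\in[h,\log k]$, and for each of the three balls,*
$$\mathfrak R_f\asymp\min\left\{1,\ \mathcal E_f+\frac{H}{\sqrt{m\,\min\{m,\ H+\log(e+k/d)\}}}\right\},$$
*with constants that depend only on $h$.*

The hard classes have the form $\{\pi_v:v\in\{0,1\}^D\}$, with $D\le d$ and $\pi_v$ affine in $v$. The proof lets the learner output any $v\in[0,1]^D$. The lower bound thus also applies to mixtures of policies and to Lipschitz-parameterized classes.

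The term $\mathcal E_f$ follows from a standard hypercube argument on a suitable number of groups. We now outline the argument for the other term. Appendix B gives the full proof.

**Step 1. Two policies per block**: We split some of the groups into $D$ blocks. In each block, one policy has advantages drawn from a good prior and the other from a bad prior. If the priors share $L\asymp\Lambda$ moments and have scale $\sqrt{L/m}$, the learner cannot tell which is which.

**Step 2. One-sided priors for KL**: Lagrange extrapolation hides a negative atom of mass $e^{-O(L)}$ behind a nonnegative good prior. A KL adversary can raise that mass to order $H/L$, which gives regret $H/\sqrt{mL}$.

**Step 3. Two-sided priors for CVaR and $\chi^2$**: These adversaries need an atom of mass about $e^{-H}$, so we can extrapolate only to order $\ell\asymp H$. We compress this construction into a window of width $\ell/L$. Its low-frequency part is then tiny, and subtracting it makes all $L$ moments agree at little cost to the good policy. The regret is again $\sqrt{L/m}\cdot H/L$.

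## 5 Conclusion and Future Work

For equal groups, a fixed radius, fixed $d$ and $n\ge k\log k$, the factor $\sqrt{k\log k}$ in group-robust policy learning can be replaced by $\sqrt{k/\log k}$ and by nothing smaller. The price of the groups is linear in $H$ for all three balls. Two directions remain open.

- **Vanishing radii.** The constants in Theorem 2 depend on $h$, so it does not describe the transition to ordinary policy learning as $H\to0$.
- **Other ambiguity sets.** Theorem 1 covers all permutation-invariant sets, but we prove it sharp only for the three balls.

**Limitations.** Our results are statistical. Algorithm 1 enumerates $\Pi$, its constants are not tuned, and we report no experiments. We also assume equal group sizes, and some balance is needed for KL. Take one observation from a group with effect $\pm1/2$ and $n-1$ from a group with no effect, and center the ball at the sample proportions. With the binary outcomes of Appendix B, any rule mistakes the sign with average probability at least $1/4$. The adversary can put weight $\min\{1,\rho/\log n\}$ on the small group, so no polynomial rate is possible.

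# Appendix

## A Proof of Theorem 1

In this appendix $C$ denotes universal constants, and $r=d+1$. Fix a policy, so that $Z_{gi}\in[-1,1]$. Put $a_g=\mathbb EZ_{gi}$ and $\xi=\bar Z-a$.

Hoeffding's lemma gives $\mathbb Ee^{t\xi_g}\le e^{t^2/(2m)}$. Averaging over $t\sim\mathcal N(0,m/2)$ yields
$$\mathbb Ee^{m\xi_g^2/4}\le\sqrt2.\tag{3}$$
We also use the Gibbs variational inequality
$$\langle p,x\rangle\le\mathrm{KL}(p)+\log\Big(\frac1k\sum_ge^{x_g}\Big).\tag{4}$$

### A.1 Levels and the Plug-in Error

**Lemma 1.** *For every $p\in\mathcal P^\downarrow$, $\sum_s\lambda_s(p)\ell_s\le3+2H$.*

*Proof.* Since $p_j=\sum_{s\ge j}\lambda_s/s$, we have $\sum_s\lambda_s\log(k/s)\le\sum_jp_j\log(k/j)$. Apply (4) with $x_j=\frac12\log(k/j)$. As $\frac1k\sum_j\sqrt{k/j}\le2$, the right side is at most $2H+2\log2$. ∎

**Lemma 2.** *There is a random vector $z\ge0$ with $\|\max_{p\in\mathcal P}\langle p,z\rangle\|_{L^r}\le C\omega$ such that, for all $s$,*
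$$|Q_s(\bar Z)-Q_s(a)|\le6\sqrt{\ell_s/m}+\frac1s\sum_{j\le s}z_j.$$

*Proof.* Let $\xi^*_1\ge\dots\ge\xi^*_k$ be the sorted values $|\xi_g|$. Define
$$M=\max_{0\le t\le k}\Big\{\frac m4\sum_{j\le t}(\xi_j^*)^2-2t\ell_t\Big\},$$
where the term $t=0$ is zero. By (3) and $\binom kt\le e^{t\ell_t}$,
$$\mathbb Ee^M\le1+\sum_{t\ge1}(\sqrt2/e)^t\le3.$$
Thus $\|M\|_{L^r}\le Cr$.

Let $t$ be the largest index with $m(\xi_t^*)^2>16\ell_t$, or zero if there is none. Put $z_j=\xi^*_j\mathbf 1\{j\le t\}$. Then $\frac m4\|z\|_2^2\ge4t\ell_t$, so $\|z\|_2^2\le8M/m$. Since also $z\in[0,2]^k$,
$$\max_{p\in\mathcal P}\langle p,z\rangle\le\max\{2,\sqrt{8M/d}\}\,\omega.$$
This gives the norm bound.

For every $j$ we have $\xi_j^*\le z_j+4\sqrt{\ell_j/m}$. Moreover, $|Q_s(\bar Z)-Q_s(a)|\le\frac1s\sum_{j\le s}\xi^*_j$. The claim follows from Jensen's inequality and $\frac1s\sum_{j\le s}\ell_j\le\ell_s+1\le2\ell_s$. ∎

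### A.2 Bound on the Bias

**Lemma 3.** *Let $\widetilde Q_s=\sup_\eta\{\eta-\frac1s\sum_g\psi_{s,\eta}(a_g)\}$. Then $|\widetilde Q_s-Q_s(a)|\le36\ell_s/T$.*

*Proof.* Write $N=N_s$, $\delta=6N/T$ and $y=T\zeta_s/(2N)$. Note that $2\le N\le3\ell_s$. Because $\mathrm{sinc}^2\ge1/2$ on $[-1,1]$,
$$\mathbb E\big[|y|\mathbf 1\{|y|>3\}\big]\le2^N\int_3^\infty x^{1-2N}dx\le5e^{-N}.$$
As $k/s\le e^{N-2}$, it follows that $\frac ks\mathbb E(|\zeta_s|-\delta)_+\le\delta$.

Since $\zeta_s$ has mean zero,
$$(\eta-x)_+\le\psi_{s,\eta}(x)\le(\eta+\delta-x)_++\mathbb E(|\zeta_s|-\delta)_+.$$
Substituting in (1) gives $Q_s(a)-2\delta\le\widetilde Q_s\le Q_s(a)$. ∎

By Fourier inversion,
$$\psi''_{s,\eta}(x)=\varphi_s(x-\eta)=\frac1{2\pi}\int_{-T}^T\hat\varphi_s(t)e^{it(x-\eta)}dt,\qquad|\hat\varphi_s|\le1.\tag{5}$$
In particular, $\|\psi^{(j)}_{s,\eta}\|_\infty\le T^{j-1}$ for $j\ge2$.

**Lemma 4.** *For all $g$, $s$ and $\eta$,*
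$$|\mathbb EU_g[\psi_{s,\eta}]-\psi_{s,\eta}(a_g)|\le e^{-m}/T\qquad\text{and}\qquad\sum_{j=2}^m\frac{T^j|u_{gj}|}{j!}\le2e^{\Lambda/8}.$$

*Proof.* We drop the subscripts $g,s,\eta$ and put $y_i=Z_i-\bar Z$. For $l\le m$, expanding $\prod_{i\in I}(\bar Z+y_i)$ shows that
$$U[x^l]=\sum_{j\le l}\binom lj\bar Z^{l-j}u_j=\binom ml^{-1}\sum_{|I|=l}\prod_{i\in I}Z_i.$$
Thus $\mathbb EU[P]=P(a)$ for every polynomial $P$ of degree at most $m$.

Let $P$ be the degree-$m$ Taylor polynomial of $\psi$ at $a$. Then
$$|(\psi-P)^{(j)}(\bar Z)|\le\frac{T^m2^{m+1-j}}{(m+1-j)!},\qquad|u_j|\le2^j.$$
Summing over $j$, and using $T\le m/30$ and $4e^2<30$,
$$|U[\psi-P]|\le\frac{T^m4^{m+1}}{(m+1)!}\le\frac1T\Big(\frac{4eT}{m+1}\Big)^{m+1}\le\frac{e^{-m}}T.$$
This proves the first claim.

The second uses a known inequality for symmetric polynomials of centered variables; see Han and Niles-Weed (2024) for a sharper form. We include a proof. Since $\sum_i y_i=0$ and $\sum_i y_i^2\le m$, the AM–GM inequality gives, for complex $z$,
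$$\prod_i|1+zy_i|\le(1+|z|^2)^{m/2}\le e^{m|z|^2/2}.$$
Cauchy's estimate on the circle $|z|=\sqrt{j/m}$ yields $\binom mj|u_j|\le(em/j)^{j/2}$. With $\binom mj\ge(m/j)^j$ and $j^j\le e^jj!$, we obtain $|u_j|\le\sqrt{j!}\,(e/\sqrt m)^j$.

Finally, $\sum_{j\ge0}x^j/\sqrt{j!}\le\sqrt2e^{x^2}$ by Cauchy–Schwarz. Apply this with $x=eT/\sqrt m$, for which $x^2\le\Lambda/8$. ∎

### A.3 Bound on the Estimation Error

**Lemma 5.** *Suppose some level is corrected, and let*
$$\Xi=\sup_{s,\eta}\Big|\sum_g\big(U_g[\psi_{s,\eta}]-\psi_{s,\eta}(a_g)\big)\Big|.$$
*Then $\|\Xi\|_{L^r}\le Cke^{-\Lambda/8}/T$.*

*Proof.* The hypothesis gives $\log(e+k/d)\ge\Lambda/2\ge4$. Hence $r\le k$ and $\sqrt{rk}\le2ke^{-\Lambda/4}$. By Lemma 4, the total bias is at most $ke^{-\Lambda}/T$. It therefore suffices to bound the supremum of the centered sums by $C\sqrt{rk}\,e^{\Lambda/8}/T$ in $L^r$. We split $U_g[\psi]$ into $\psi(\bar Z_g)$ and the correction.

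*The correction.* By (5),
$$U_g[\psi_{s,\eta}]-\psi_{s,\eta}(\bar Z_g)=\frac1{2\pi}\int_{-T}^T\hat\varphi_s(t)e^{-it\eta}V_g(t)\,dt,\qquad V_g(t)=e^{it\bar Z_g}\sum_{j=2}^m\frac{(it)^{j-2}u_{gj}}{j!}.$$
For all $s$ and $\eta$ at once, the centered sum of corrections is at most
$$\frac1{2\pi}\int_{-T}^T\Big|\sum_g\big(V_g(t)-\mathbb EV_g(t)\big)\Big|\,dt$$
in absolute value. The $V_g(t)$ are independent across groups, and Lemma 4 bounds them by $2e^{\Lambda/8}/T^2$. Minkowski's and Hoeffding's inequalities give the required bound.

*The plug-in part.* Each $\psi_{s,\eta}$ is an average of hinges. Its centered sum is therefore bounded by $G=\sup_\eta|\sum_g(F_{g\eta}-\mathbb EF_{g\eta})|$, where
$$F_{g\eta}=(\eta-\bar Z_g)_+-(\eta-a_g)_+=-\xi_g\int_0^1\mathbf 1\{a_g+v\xi_g<\eta\}\,dv.$$
Symmetrization with independent signs $\epsilon_g$ gives
$$\|G\|_{L^r}\le2\int_0^1\Big\|\sup_\eta\Big|\sum_g\epsilon_g\xi_g\mathbf 1\{a_g+v\xi_g<\eta\}\Big|\Big\|_{L^r}dv.$$
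Fix the data and $v$, and order the groups by $a_g+v\xi_g$. Each inner sum is then a partial sum of the terms $\epsilon_g\xi_g$. By Doob's and Khintchine's inequalities, the supremum has conditional $L^r$ norm at most $2\sqrt r\|\xi\|_2$.

By (3), $\mathbb P(m\|\xi\|_2^2/4>k+t)\le e^{-t}$. Since $r\le k$, we get $\|G\|_{L^r}\le C\sqrt{rk/m}$. This suffices, because $m^{-1/2}=\sqrt\Lambda/(30T)\le e^{\Lambda/8}/T$. ∎

**Proof of Theorem 1.** At a corrected level, $k/s\le e^{\Lambda/8}$, so Lemma 3 gives
$$|\widehat Q_s-Q_s(a)|\le36\ell_s/T+e^{\Lambda/8}\Xi/k.$$
At the other levels we use Lemma 2, together with the identity $\sum_s\frac{\lambda_s}s\sum_{j\le s}z_j=\langle p,z\rangle$.

Suppose first that $H\le\log(e+k/d)$. Every uncorrected level has $\ell_s>\Lambda/8$, so $6\sqrt{\ell_s/m}\le17\ell_s/\sqrt{m\Lambda}$. Average the errors with weights $\lambda_s(p)$ and maximize over $p$. By (1) and Lemmas 1, 2 and 5,
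$$\|\widehat\Phi(\pi)-\Phi(a)\|_{L^r}\le C\Big(\omega+\frac{1+H}{\sqrt{m\Lambda}}\Big).\tag{6}$$
If instead $H>\log(e+k/d)$, no level is corrected and $\Lambda\le2H$. Lemmas 1 and 2 and Jensen's inequality give the bound $C\omega+6\sqrt{(3+2H)/m}$, which again implies (6).

Taking the maximum over $\Pi$ multiplies the $L^r$ norm by at most $2^{d/r}\le2$. By (2),
$$\mathrm{Reg}(\hat\pi)\le2\max_{p\in\mathcal P}\langle p,\beta\rangle+2B\max_{\pi\in\Pi}|\widehat\Phi(\pi)-\Phi(a(\pi))|.$$
The bound in expectation follows. Markov's inequality for the $r$-th moment gives the bound in probability. ∎

## B Proof of Theorem 2

In this appendix the positive constants $c$ and $C$ may depend on $h$.

### B.1 The Upper Bound

Apply Theorem 1 with $\hat e=1/2$ and $\hat y=0$, so that $\beta_g=0$. Regret never exceeds $2$, and $1+H\le CH$. It remains to show that $\omega\le C\mathcal E_f$. For CVaR and $\chi^2$, this is Cauchy–Schwarz.

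For KL, put $b=\min\{1,\sqrt{d/m}\}$ and $K=\min\{k,n/d\}$. For any $z$ in the definition of $\omega$, the vector $z/b$ lies in $[0,1]^k$ and has average at most $K^{-1/2}$. If $K<e$, use $\omega\le b$. Otherwise apply (4) to $x=(\log K)z/(2b)$. Convexity gives $e^{x_g}\le1+\sqrt Kz_g/b$, so
$$\omega\le\frac{2b(H+\log2)}{\log K}\le C\mathcal E_{\rm KL}.$$

### B.2 The Cost of the Policy Class

In the remaining constructions, $Y(w)\in\{\pm1/2\}$ has conditional mean $(2w-1)\tau(X)/2$. The sign $S=2(2W-1)Y$ then has conditional mean $\tau(X)$, and $W$ is independent of $(X,S)$. An observation is thus equivalent to $(X,S)$.

We use the two-point bound behind Assouad's lemma. If $\theta_i$ is a uniform bit and the data laws given its two values are within total variation distance $\epsilon$, then every estimate $\hat v_i\in[0,1]$ satisfies
$$\mathbb E|\hat v_i-\theta_i|\ge(1-\epsilon)/2.\tag{7}$$

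**Lemma 6.** $\mathfrak R_f\ge c\min\{1,\mathcal E_f\}$.

*Proof.* Fix $j\in[k]$, let $\Delta=\frac14\min\{1,\sqrt{d/(jm)}\}$, and draw $\theta$ uniformly from $\{0,1\}^d$. In the first $j$ groups, $X$ is uniform on $[d]$ and $\tau(x)=\Delta(2\theta_x-1)$. In the others, $X=0$ and $\tau(0)=\Delta$. Let $\pi_v(x)=v_x$ and $\pi_v(0)=1$.

Then $A_g(\pi_v)=\Delta-2\Delta\|v-\theta\|_1/d$ for $g\le j$, and $A_g(\pi_v)=\Delta$ otherwise. Hence
$$\mathrm{Reg}(\pi_v)=2\Delta\bar w_j\|v-\theta\|_1/d,\qquad\bar w_j=\max_{p\in\mathcal P_f}(p_1+\dots+p_j).$$
Flipping one bit changes the data law by at most $4jm\Delta^2/d\le1/4$ in KL divergence. By Pinsker's inequality and (7), $\mathfrak R_f\ge\Delta\bar w_j/2$.

For CVaR and $\chi^2$, take $j=\lceil ke^{-H}\rceil\le2ke^{-H}$, so that $\bar w_j=1$.

For KL, take $j=\min\{k,\lceil d/m\rceil\}$, with $b$ and $K$ as in B.1. Then $\Delta\ge b/6$ and $k/j\le e+K$. Mix the uniform weights on $[k]$ with those on $[j]$. Convexity of KL gives $\bar w_j\ge\min\{1,H/\log(e+K)\}$, which proves the claim when $b=1$. When $b<1$ we have $K=k$, so the minimum equals $H/\log(e+K)$ and the claim follows again. ∎

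### B.3 From Matching Moments to Regret

Let $\gamma=1-e^{-h/2}$. For $0<x<1$, define the nondecreasing functions
$$w_{\rm CVaR}(x)=w_{\chi^2}(x)=\min\{1,e^Hx\},\qquad w_{\rm KL}(x)=\min\Big\{1,\frac H{2\log(1/x)}\Big\}.$$
For a signed measure with Jordan decomposition $\nu=\nu_+-\nu_-$, write $\|\nu\|$ for the total mass of $\nu_++\nu_-$. Put $I(\nu)=\int_{x<0}x^2\,d\nu_-$.

**Lemma 7.** *Let $\nu$ be a signed measure on $[-1,1]$ that annihilates polynomials of degree at most $L$ and has $\nu\{-\Delta\}=1$ for some $\Delta>0$. Let $0<q\le1/\|\nu\|$. Suppose the positive integers $D$ and $L$ satisfy*
$$D\le\min\{d,\gamma qk/128\},\qquad L\ge\min\{m,\tfrac1{10}\log(k/D)\}.$$
*Then, with $b=e^{-11}\sqrt{\min\{1,L/m\}}$,*
$$\mathfrak R_f\ge b\Big(\frac\Delta4\,w_f(\gamma q/8)-\sqrt{kqI(\nu)}\,\max_{p\in\mathcal P_f}\|p\|_2\Big).$$

*Proof.* **Construction.** Since $\nu$ annihilates constants,
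$$\mu_0=q\nu_-+(1-q\|\nu\|/2)\delta_0,\qquad\mu_1=q\nu_++(1-q\|\nu\|/2)\delta_0$$
are probability measures. They share their first $L$ moments, $\mu_0\{0\}\ge1/2$, and $\mu_1\{-\Delta\}=q$.

Form $D$ disjoint blocks of $J=\lfloor\gamma k/D\rfloor$ groups each. Then $DJ\ge\gamma k/2$ and $qJ\ge64$. The other groups, of which there are at least $ke^{-H/2}$, are *idle* and have $\tau=0$.

In group $g$, let $X=(g,\sigma)$ with $\sigma$ a uniform sign. For $g$ in block $i$, set
$$\tau(g,\sigma)=a_g^0+\sigma a_g^1,\qquad\pi_v(g,1)=1,\qquad\pi_v(g,-1)=1-v_i.$$
Then $A_g(\pi_v)=(1-v_i)a_g^0+v_ia_g^1$. On idle groups set $\pi_v=1$.

Draw $\theta$ uniformly from $\{0,1\}^D$. Independently for each $g$ in block $i$, draw $(a_g^{\theta_i},a_g^{1-\theta_i})/b$ from $\mu_0\otimes\mu_1$. The minimax regret is at least $\mathbb E\Phi(A(\pi_\theta))-\mathbb E\Phi(A(\pi_{\hat v}))$, minimized over estimates $\hat v$.

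**The bits are hidden.** Given $(a_g^0,a_g^1)$, the data of group $g$ have density
$$\prod_{t=1}^m(1+a_g^0S_t+a_g^1\sigma_tS_t)$$
with respect to uniform signs. The functions $1,S_t,\sigma_tS_t$ are orthonormal. The product therefore expands into $\binom ml2^l$ orthonormal functions of each order $l$, whose coefficients are monomials of degree $l$ in $(a_g^0,a_g^1)$.

The expectations of such a monomial under $\theta_i=0$ and $\theta_i=1$ agree if $l\le L$, and differ by at most $2b^l$ otherwise. If $L\ge m$, the two mixture densities coincide. If $L<m$, their squared $L^2$ distance is at most
$$4\sum_{l>L}\binom ml(2b^2)^l\le4\sum_{l>L}(2e^{-21})^l\le8e^{-20(L+1)}.$$
In that case $J\le e^{10L}$, so their total variation distance is at most $1/(4J)$. Summing over the block and applying (7) gives $\mathbb E|\hat v_i-\theta_i|\ge3/8$.

**The learner's value.** Call a group in block $i$ *marked* if $(a_g^{\theta_i},a_g^{1-\theta_i})=(0,-b\Delta)$. Groups are marked independently, each with probability at least $q/2$. Call a block *full* if it has at least $t=\lceil qJ/4\rceil$ marked groups. By Chebyshev's inequality, a block fails to be full with probability at most $8/(qJ)\le1/8$. Hence
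$$\mathbb E\big[|\hat v_i-\theta_i|\,\mathbf 1\{i\text{ is full}\}\big]\ge1/4.$$

Put $x=Dt/k\in[\gamma q/8,1)$ and $w=w_f(x)$. Choose $t$ marked groups from each full block and give each of them weight $w/(Dt)$. Spread the remaining weight evenly over the idle groups.

The resulting $p$ has $kp_g=w/x$ on chosen groups and $kp_g\le e^{H/2}$ on idle groups. For CVaR and $\chi^2$, this gives $k\|p\|_\infty\le e^H$. For KL, it gives $\mathrm{KL}(p)\le w\log(1/x)+H/2\le H$. Thus $p\in\mathcal P_f$, and
$$\mathbb E\Phi(A(\pi_{\hat v}))\le-\frac{wb\Delta}D\sum_i\mathbb E\big[|\hat v_i-\theta_i|\,\mathbf 1\{i\text{ is full}\}\big]\le-\frac{b\Delta}4w_f(\gamma q/8).$$

**The comparator's value.** The negative part of the vector $A(\pi_\theta)$ has expected squared Euclidean norm at most $b^2kqI(\nu)$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\Phi(A(\pi_\theta))\ge-b\sqrt{kqI(\nu)}\max_{p\in\mathcal P_f}\|p\|_2.$$
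Subtracting the two bounds proves the lemma. ∎

### B.4 Constructing the Priors

**Lemma 8.** *For every integer $\ell\ge1$, there is a signed measure $\nu_\ell$ on $\{-1\}\cup[0,1]$ that annihilates polynomials of degree at most $\ell$, with $\nu_\ell\{-1\}=1$ and $\|\nu_\ell\|\le12^\ell$.*

*Proof.* Lagrange interpolation gives $P(-1)=\sum_{i=0}^\ell c_iP(i/\ell)$ for all such polynomials, where
$$|c_i|=\prod_{j\ne i}\frac{\ell+j}{|i-j|}\le\frac{(2\ell)^\ell}{i!(\ell-i)!}.$$
Thus $\sum_i|c_i|\le(4\ell)^\ell/\ell!\le11^\ell$. Take $\nu_\ell=\delta_{-1}-\sum_ic_i\delta_{i/\ell}$. ∎

The next lemma raises the number of vanishing moments from $\ell$ to any $L$, with almost no increase in mass. It is the source of the linear dependence on $H$ for CVaR and $\chi^2$.

**Lemma 9.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For all integers $2\le\ell\le L$, there are $\Delta\ge c_\varepsilon\ell/L$ and a signed measure $\nu$ on $[-1,1]$ that annihilates polynomials of degree at most $L$ and satisfies*
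$$\nu\{-\Delta\}=1,\qquad\|\nu\|\le13^\ell,\qquad I(\nu)\le\varepsilon\Delta^2.$$

*Proof.* All constants in this proof are universal. Let $0<\epsilon\le1/200$ and $R=\epsilon\ell$. Let $\nu'$ be the image of $\nu_\ell$ under $x\mapsto Rx$, and put $F(z)=\int e^{izx}d\nu'(x)$. The Taylor coefficients of $F$ vanish through order $\ell$. So for complex $|z|\le3$,
$$|F(z)|\le12^\ell\sum_{j>\ell}\frac{(3R)^j}{j!}\le12^\ell\sum_{j>\ell}(9\epsilon)^j\le(108\epsilon)^{\ell+1}\le C\epsilon^3.$$

Fix a smooth, real, even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\phi$ be the Schwartz function with $\int e^{itx}\phi(x)\,dx=F(t)\chi(t)$. It is real because $F(-t)=\overline{F(t)}$.

By Cauchy's estimates for $F$, the function $F\chi$ and its fourth derivative are bounded by $C\epsilon^3$. Fourier inversion gives $|\phi(x)|\le C\epsilon^3/(1+x^4)$, and therefore
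$$\int(1+x^2)|\phi(x)|\,dx\le C\epsilon^3.\tag{8}$$

Let $\nu$ be the image of $\nu'-\phi(x)\,dx$ under $x\mapsto\sin(x/L)$. A polynomial of degree at most $L$ in $\sin(x/L)$ is a linear combination of functions $e^{itx}$ with $|t|\le1$. Each of these integrates to zero against $\nu'-\phi(x)\,dx$. Hence $\nu$ annihilates the required polynomials.

Put $\Delta=\sin(R/L)$, so that $\Delta\ge\epsilon\ell/(2L)\ge\epsilon/L$. The atom of $\nu'$ at $-R$ maps to $-\Delta$, and its other atoms map into $[0,1]$. The image of $\phi(x)\,dx$ has no atoms. Thus $\nu\{-\Delta\}=1$, and on $[-1,0)$ the measure $\nu_-$ is dominated by the image of $|\phi(x)|\,dx$. By (8),
$$\|\nu\|\le12^\ell+C\epsilon^3,\qquad I(\nu)\le\frac1{L^2}\int x^2|\phi(x)|\,dx\le C\epsilon\Delta^2.$$
Choosing $\epsilon$ small enough in terms of $\varepsilon$ completes the proof. ∎

### B.5 The Cost of the Groups

Given Lemma 6, it remains to prove
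$$\mathfrak R_f\ge c\min\{1,H/\sqrt{m\Lambda}\}.\tag{9}$$
Let $k_0=(200/\gamma)^2$. If $k<k_0$, then $H/\sqrt{m\Lambda}\le C/\sqrt m\le C'\min\{1,\mathcal E_f\}$, so Lemma 6 implies (9).

Assume now that $k\ge k_0$, and set
$$D=\max\big\{1,\min\{d,\lfloor ke^{-H}/k_0\rfloor\}\big\},\qquad L=1+\min\big\{m,\lfloor\tfrac1{10}\log(k/D)\rfloor\big\}.$$
Then $D\le d$ and
$$\max\{k_0,e^H\}\le k/D\le\max\{k/d,\,2k_0e^H\}.$$
Since $k_0>e^{10}$, it follows that
$$2\le L\le2m,\qquad\min\{m,\tfrac1{10}\log(k/D)\}\le L\le\tfrac15\log(k/D),\qquad L\le C\Lambda.$$

We claim that for all three balls,
$$\mathfrak R_f\ge c\sqrt{L/m}\,\min\{1,H/L\}.\tag{10}$$

**KL.** Take $\nu=\nu_L$ from Lemma 8, with $\Delta=1$ and $q=12^{-L}$. Then $q\ge(k/D)^{-1/2}$, so $\gamma qk/D\ge\gamma\sqrt{k_0}\ge128$, and Lemma 7 applies. Here $I(\nu)=0$ and $w_{\rm KL}(\gamma q/8)\ge c\min\{1,H/L\}$. This gives (10).

**CVaR and $\chi^2$.** Take
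$$q=\min\{13^{-2},\,128e^{-H}/\gamma\},\qquad\ell=\min\{L,\lfloor\log_{13}(1/q)\rfloor\}.$$
Then $2\le\ell\le L$, $\ell\ge c\min\{L,H\}$ and $q\le13^{-\ell}$. The lower bound on $k/D$ gives $\gamma qk/D\ge128$. Lemma 7 therefore applies to the measure of Lemma 9. Using $13^{-2}\le qe^H\le128/\gamma$ and $k\|p\|_2^2\le e^H$, we obtain
$$\mathfrak R_f\ge b\Delta\Big(\frac\gamma{32\cdot13^2}-\sqrt{128\varepsilon/\gamma}\Big).$$
Choose $\varepsilon$, depending only on $h$, so that the second term is half the first. Since $b\ge c\sqrt{L/m}$ and $\Delta\ge c_\varepsilon\ell/L$, we get (10).

**Conclusion.** If $L\ge H/10$, then (10) gives $\mathfrak R_f\ge cH/\sqrt{mL}\ge c'H/\sqrt{m\Lambda}$. Otherwise $L<H/10\le\frac1{10}\log(k/D)$, which forces $L\ge m$, and (10) gives $\mathfrak R_f\ge c$. This proves (9) and Theorem 2. ∎

## C Proof of Proposition 1

Let $\Pi$ consist of treating everyone and treating no one, and let $\delta=1/(25\sqrt m)$. Treatment has probability $1/2$. Set $Y(w)=(2w-1)V/2$, where the variable $V$ depends on the type of the group:

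- in $k/2$ quiet groups, $V=1/2$;
- in $k/2$ noisy groups, $V=-1/2+\delta+\epsilon/4$, with an independent uniform sign $\epsilon$ for each individual.

With exact nuisances, the doubly robust score equals $V$.

The advantage vector of treating everyone is a permutation of that of treating no one, plus $\delta$ in every coordinate. Treating no one therefore has regret exactly $\delta$. All its estimated group advantages are at least $-1/2$, and so is its plug-in value.

Pair up the noisy groups, and in each pair select the group with the smaller average sign. Let $\bar M$ be the mean of these $k/4$ minima. Since $H\ge\log4$, each ball contains the uniform weights on the selected groups. The plug-in value of treating everyone is thus at most $-1/2+\delta+\bar M/4$.

The difference $G$ of the two average signs in a pair has $\mathbb EG^2=2/m$ and $\mathbb EG^4\le3(\mathbb EG^2)^2$. By Hölder's inequality, $\mathbb E|G|\ge\sqrt{2/(3m)}$. Each minimum has mean $-\mathbb E|G|/2\le-0.4/\sqrt m$ and, by symmetry, second moment $1/m$. Chebyshev's inequality gives
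$$\mathbb P\big(\bar M>-0.2/\sqrt m\big)\le100/k\le1/2.$$
Outside this event, $\delta+\bar M/4<0$, and the plug-in rule treats no one. Its expected regret is at least $\delta/2=\frac1{50}\sqrt{k/n}$. ∎
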